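# Scheduled Step Sizes Give Suboptimal Linear MPC Semiglobal Cost Guarantees with Polynomially Many Projected Gradient Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-distributed model predictive control (MPC) runs finitely many warm-started projected gradient steps per sample. For exponentially unstable plants, existing bounds on its extra closed-loop cost require a number of steps that is exponential in the horizon $N$. We show that polynomially many suffice when the step sizes follow a schedule computed offline. We assume a stabilizable linear plant, quadratic costs with the Riccati terminal weight, a closed convex input set with the origin in its interior, and exact arithmetic. Initial states lie in a fixed compact subset of the null-controllable region. For sufficiently long horizons and runs, $\ell\ge CN^\beta$ steps per sample give a relative extra cost of at most $C(N^\beta/\ell+\vartheta^N)\eta^{2\ell}$. Here $\eta$ is the usual contraction factor of the method, $\vartheta<1$ and $\beta$ depend only on the state matrix, and $C$ is independent of $N$. For a class of unstable plants, step sizes in the classical range are shown to need exponentially many steps to make this cost small.

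## I. Introduction

A predictive controller with little computing time must stop its optimizer early. In time-distributed MPC (*TD-MPC*), each sample is allotted a number of iterations, which start from the previous plan. The designer needs to know how many iterations make the closed-loop cost close to that of exact MPC.

For input-constrained linear quadratic problems solved by the projected gradient method (PGM), stability thresholds and regions of attraction are given in [1], [2]. Karapetyan, Balta, Iannelli and Lygeros [3] introduced the *incurred suboptimality* $\mathcal R$, the cost paid in excess of exact MPC. Their Theorem 4 bounds $\mathcal R$ when all iteration counts exceed a threshold $\ell^\star$. That bound does not vanish as the counts grow. The same authors later obtained a bound of order $\eta^\ell$ [4], where $\eta=(\kappa-1)/(\kappa+1)$ and $\kappa$ is the condition number of the condensed Hessian.

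Both results need at least on the order of $\kappa$ iterations per sample, and $\kappa$ grows exponentially with $N$ when the spectral radius of the plant exceeds one. Momentum reduces the dependence to $\sqrt\kappa$ [1], [5], and silver step sizes reduce it to about $\kappa^{0.79}$ [6]. These counts are still exponential. Prestabilization gives horizon-independent conditioning [7], but couples the input constraints across time. Conditioning can also be improved by changing the terminal cost [8].

This paper keeps the problem, the iteration and the warm start of [3], and changes only the step sizes. There are three contributions.

1. On any fixed compact subset of the null-controllable region, and for all large $N$ and run lengths, we replace the exponential threshold by $CN^\beta$ and bound the relative incurred suboptimality by $C(N^\beta/\ell+\vartheta^N)\eta^{2\ell}$ (Theorem 3). For the pendulum of [3], $\beta=1$.
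2. If the linear quadratic regulator (LQR) gain does not vanish on the stable subspace, we show that step sizes in the classical range need on the order of $\kappa$ iterations to make $\mathcal R$ small (Theorem 4).
3. For a horizon that diminishes by one at each sample, we obtain a budget that is also polynomial in a bound on the cost and in the inverse of a feasibility margin (Theorem 5).

The separation of the Hessian's spectrum into diverging and bounded parts is known from the work of Rojas, Goodwin, Serón and Feuer [9]. Alternating long and short steps to exploit spectral gaps is also known, see Oymak [10]. The nested form of our schedule follows the big-step-little-step method of Kelner et al. [11]. These two analyses are unconstrained, and they use the fact that the spectral subspaces evolve separately. A projection destroys this property, and the main work below is to control the resulting interaction. Our claims concern PGM only. Solvers that factorize matrices can avoid the dependence on $\kappa$ by other means.

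*Notation:* We write $\|x\|_M^2=x^\top Mx$, and $\lambda^-(M)$, $\lambda^+(M)$ for the extreme eigenvalues of a symmetric matrix. The spectral radius is $\rho(\cdot)$, the Euclidean projection onto $\mathcal A$ is $\Pi_{\mathcal A}$, and $\mathbb B(y,r)$ is a closed Euclidean ball. Unspecified constants may depend on $A,B,Q,R,\mathcal U$, but never on $N$, $T$ or the iteration counts.

## II. Problem Formulation and Preliminaries

Consider the plant $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$, and the cost

$$J_T(x_0,\boldsymbol u)=\|x_T\|_P^2+\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big).$$

Here $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Set $\Lambda=R+B^\top PB$, $K=\Lambda^{-1}B^\top PA$ and $\lambda_R=\lambda^-(R)$. The following holds throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $Q,R\succ0$. The set $\mathcal U$ is closed and convex, and contains $\mathbb B(0,\bar u)$ for some $\bar u>0$.

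The interior condition is that of [1], whereas [3] states only $0\in\mathcal U$.

Let $\mathcal N=\mathcal U^N$. Denote by $\mu_N^\star(x)$ the minimizer of $J_N(x,\cdot)$ over $\mathcal N$, and by $V_N(x)$ the minimum. If $\xi_i$ are the predicted states, completing squares gives

$$J_N(x,\nu)=\|x\|_P^2+\sum_{i=0}^{N-1}\|\nu_i+K\xi_i\|_\Lambda^2=\|x\|_P^2+\|\nu-\bar\nu\|_H^2. \tag{1}$$

Here $\bar\nu$ is the LQR input sequence from $x$, and $H$ is defined by $\|\nu\|_H^2=J_N(0,\nu)$. The last diagonal block of $H$ is $\Lambda$, so $\lambda_R\le\lambda^-(H)\le\lambda^-(\Lambda)$.

We normalize by $\hat H=H/\lambda^-(H)$, whose eigenvalues are $\kappa=\lambda_1\ge\dots\ge\lambda_{Nm}=1$. For fixed $x$, write

$$\mu=\mu_N^\star(x),\qquad F(z)=\|z-\bar\nu\|_{\hat H}^2,\qquad h(z)=\hat H(z-\bar\nu)=\frac{\nabla_\nu J_N(x,z)}{2\lambda^-(H)}.$$

A PGM step of size $a>0$ is the map $z\mapsto z^+=\Pi_{\mathcal N}[z-ah(z)]$. We call it *short* if $a\le2/\kappa$. A short step from $z\in\mathcal N$ does not increase $F$, because $F(z^+)\le F(z)-(2/a-\kappa)\|z^+-z\|^2$. The *standard* step, used in [3], is $a=2/(\kappa+1)=1-\eta$.

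A *schedule* $\mathbf a$ is a finite list of step sizes, and $\mathcal T^{\mathbf a}(x,\nu)$ is the result of applying these steps from $\nu$. The closed loop is

$$z_k=\mathcal T^{\mathbf a_k}(x_k,z_{k-1}),\qquad u_k=Sz_k,\qquad z_{-1}=0, \tag{2}$$

where $S$ selects the first input and $\mathbf a_k$ has at most $\ell_k$ entries. As in [3],

$$\mathcal R=J_T(x_0,\boldsymbol u)-J_T(x_0,\boldsymbol u^\star),$$

where $\boldsymbol u^\star$ is generated by the exact feedback $S\mu_N^\star$.

We measure the optimization error of $z\in\mathcal N$ by

$$\mathcal G(x,z)=2\langle h(\mu),z-\mu\rangle+\|z-\mu\|^2.$$

Optimality of $\mu$ and $\hat H\succeq I$ give

$$\|z-\mu\|^2\le\mathcal G(x,z)\le F(z)-F(\mu). \tag{3}$$

## III. Closed-Loop Properties of MPC

### A. Optimal MPC

By (1), $V_N$ is nondecreasing in $N$. Put $V=\sup_NV_N$ and $X_b=\{x:V(x)\le b\}$ for $b>0$. We call $\mathcal D=\{V<\infty\}$ the null-controllable region. Choose $c_\Omega>0$ such that $-Kx\in\mathcal U$ on $\Omega=\{\|x\|_P^2\le c_\Omega\}$, and set

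$$d_\Omega=c_\Omega\frac{\lambda^-(Q)}{\lambda^+(P)},\qquad N_b=\Big\lfloor\frac b{d_\Omega}\Big\rfloor+1,\qquad \gamma_b=\frac{d_\Omega}{\max\{b,c_\Omega\}}\le1.$$

The first lemma collects standard facts [12], [13].

**Lemma 1.** Let $x\in X_b$ and $N,T\ge N_b$, and put $x^+=Ax+BS\mu_N^\star(x)$.

1. $V_N(x)=V(x)$ and $V_{N-1}(x^+)=V(x^+)$. The input $S\mu_N^\star(x)$ is independent of $N$, and $J_T(x,\boldsymbol u^\star)=V(x)$.
2. $\gamma_bV(x)\le\|x\|_Q^2$.
3. $X_b$ is compact, $\mathcal D$ is open, and $V$ is continuous on $\mathcal D$.

*Proof.* A stage outside $\Omega$ costs more than $d_\Omega$, so the optimal trajectory enters $\Omega$ before time $N_b$. From then on LQR is admissible, and it is optimal by (1). Appending LQR inputs adds nothing to (1). Hence the optimal sequence and its tails, so extended, are optimal for every longer horizon. Uniqueness of minimizers gives item 1.

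On $\Omega$ we have $V(x)=\|x\|_P^2\le(c_\Omega/d_\Omega)\|x\|_Q^2$. On $X_b\setminus\Omega$ we have $\|x\|_Q^2>d_\Omega\ge(d_\Omega/b)V(x)$. This proves item 2.

The set $X_b=\bigcap_N\{V_N\le b\}$ is closed and bounded. Each point of $\mathcal D$ can be steered into the interior of $\Omega$, and the same inputs work for nearby points. Thus $\mathcal D$ is open, and the convex function $V$ is continuous there. ∎

In particular, each compact subset of $\mathcal D$ lies in some $X_b$. Define the one-step loss

$$\Delta(x,u)=\|x\|_Q^2+\|u\|_R^2+V(Ax+Bu)-V(x).$$

**Lemma 2.** There are $r_b,C_b>0$ such that $\Delta(x,Sz)\le C_b\,\mathcal G(x,z)$ whenever $x\in X_b$, $N\ge N_b$, $z\in\mathcal N$ and $\|z-\mu\|\le r_b$.

*Proof.* Since $x^+\in X_b$, Lemma 1 provides $r_b$ such that $x^++Bw\in X_{b+1}$ for $\|w\|\le r_b$. Let $N'=N_{b+1}$ and

$$\varphi(w)=\|x\|_Q^2+\|S\mu+w\|_R^2+J_{N'}\big(x^++Bw,\mu_{N'}^\star(x^+)\big)-V(x).$$

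Then $\Delta(x,S\mu+w)\le\varphi(w)$ for $\|w\|\le r_b$. The function $\varphi$ is quadratic, with a Hessian independent of $N$ and $x$.

Near $w=0$, both $\varphi(w)$ and $J_N(x,\mu+S^\top w)-V(x)$ majorize the convex function

$$\|x\|_Q^2+\|S\mu+w\|_R^2+V_{N-1}(x^++Bw)-V(x),$$

and all three vanish at $0$. The two majorants therefore have the same gradient there, so $\nabla\varphi(0)=2\lambda^-(H)Sh(\mu)$.

Because $\mathcal N$ is a product set, every block contributes a nonnegative term to $\langle h(\mu),z-\mu\rangle$. Hence $\langle Sh(\mu),S(z-\mu)\rangle\le\langle h(\mu),z-\mu\rangle$. Taking $w=S(z-\mu)$ completes the proof. ∎

### B. Suboptimal MPC

**Definition 1.** A schedule $\mathbf a$ has *accuracy $\delta$ on $X_b$* if $\mathcal G(x,\mathcal T^{\mathbf a}(x,\nu))\le\delta v$ whenever $V(x)\le v\le b$, $\nu\in\mathcal N$ and $\lambda_R\|\nu\|^2\le8v$.

**Theorem 1.** Put $\varepsilon=1-\gamma_b/2$ and $\bar\delta=\min\{1/\lambda_R,\ r_b^2/b,\ \gamma_b/(2C_b)\}$. Let $x_0\in X_b$ and $N,T\ge N_b$. If each $\mathbf a_k$ has accuracy $\delta_k\le\bar\delta$ on $X_b$, then (2) satisfies

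$$V(x_k)\le\varepsilon^kV(x_0),\qquad 0\le\mathcal R\le C_bV(x_0)\sum_{k=0}^{T-1}\varepsilon^k\delta_k.$$

*Proof.* Let $v_k=\varepsilon^kV(x_0)$. We show by induction that $V(x_k)\le v_k$ and $\lambda_R\|z_{k-1}\|^2\le8v_k$. Both hold at $k=0$.

If they hold at $k$, then (3) gives $\|z_k-\mu_N^\star(x_k)\|^2\le\delta_kv_k$. Since $\lambda_R\|\mu_N^\star(x_k)\|^2\le v_k$ and $\varepsilon\ge1/2$, we get $\lambda_R\|z_k\|^2\le4v_k\le8v_{k+1}$. Lemma 2 gives $\Delta(x_k,u_k)\le C_b\delta_kv_k$, and so

$$V(x_{k+1})\le(1-\gamma_b)V(x_k)+C_b\delta_kv_k\le v_{k+1}.$$

Telescoping, together with $\|x_T\|_P^2\le V(x_T)$, yields

$$V_T(x_0)\le J_T(x_0,\boldsymbol u)\le V(x_0)+\sum_{k<T}\Delta(x_k,u_k).$$

Finally, $V_T(x_0)=V(x_0)=J_T(x_0,\boldsymbol u^\star)$ by Lemma 1. ∎

Our schedules spend any surplus budget on standard steps, for which we need the following estimate.

**Lemma 3.** If $\eta^\ell\le1/2$, then $\ell$ standard steps from $\nu\in\mathcal N$ give a point $z$ with $\mathcal G(x,z)\le58\eta^{2\ell}\|\nu-\mu\|^2$. In particular, they have accuracy $870\eta^{2\ell}/\lambda_R$ on $X_b$.

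*Proof.* Let $a=1-\eta$ and $\Psi=I-a\hat H$, so $\|\Psi\|=\eta$. Let $e^j$ be the $j$th iterate minus $\mu$, and put $\pi(e)=\langle h(\mu),e\rangle$, which is nonnegative on $\mathcal N-\mu$. The point $e^{j+1}$ minimizes $a\pi(e)+\frac12\|e-\Psi e^j\|^2$ over this set. Testing its optimality condition at $0$ gives

$$a\pi(e^{j+1})\le\langle\Psi e^j,e^{j+1}\rangle-\|e^{j+1}\|^2\le\tfrac12\big(\eta^2\|e^j\|^2-\|e^{j+1}\|^2\big). \tag{4}$$

Thus $\|e^j\|\le\eta^j\|e^0\|$. If $a\ge1/4$, the bound on $\mathcal G$ follows directly from (4).

For $a<1/4$ we use a symmetric two-step energy, of the kind known from threshold networks [14]:

$$\Phi(e,e')=a\pi(e)+a\pi(e')+\tfrac12\|e\|^2+\tfrac12\|e'\|^2-\langle\Psi e,e'\rangle.$$

Since $e^{j+1}$ minimizes $\Phi(e^j,\cdot)$, the sequence $\Phi_j=\Phi(e^j,e^{j+1})$ is nonincreasing. By $\|\Psi\|\le1$ and (4),

$$a\pi(e^{j+1})\le\Phi_j\le\tfrac12\big(\|e^{j-1}\|^2-\|e^{j+1}\|^2\big),\qquad j\ge1.$$

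Let $i\le\ell$ be the least integer with $\eta^i\le1/2$. Then $\eta^i>3/8$ and $(i-1)a\ge1/4$. Summing over $\ell-i<j<\ell$ gives

$$\tfrac14\pi(e^\ell)\le\|e^{\ell-i}\|^2\le\tfrac{64}9\eta^{2\ell}\|e^0\|^2,$$

which proves the bound on $\mathcal G$. Under the conditions of Definition 1, $\|\nu-\mu\|^2\le15v/\lambda_R$, which gives the stated accuracy. ∎

## IV. Step-Size Schedules

Let $\rho_1>\dots>\rho_p>1$ be the distinct moduli of the eigenvalues of $A$ outside the closed unit disc. Let $i_l$ count, with algebraic multiplicity, the eigenvalues of modulus at least $\rho_l$, and put $i_0=0$. The next lemma is proved in the Appendix.

**Lemma 4.** There are $C$ and an exponent $g\ge0$, the latter depending only on $A$, such that for all large $N$

$$C^{-1}N^{-g}\rho_l^{2N}\le\lambda_i\le CN^g\rho_l^{2N}\quad(i_{l-1}<i\le i_l),\qquad \lambda_i\le CN^g\quad(i>i_p).$$

One can take $g=0$ if no eigenvalue of $A$ lies on the unit circle and those outside it are semisimple.

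For the rest of this section, $p\ge1$.

**Definition 2.** Let $\chi\ge2$ and $\varrho>0$. A pair $(x,\nu)$ with $\nu\in\mathcal N$ is *$\chi$-regular at scale $\varrho$* if some $\hat y$ satisfies

$$\mathbb B(\hat y,\varrho/\chi)\subseteq\mathcal N,\qquad\|\nu-\hat y\|\le\varrho,\qquad F(\hat y)\le\varrho^2.$$

### A. Construction

Fix $\chi$. Put $D=2p+6$ and $\omega=1+2\chi D$. The $l$th cluster of eigenvalues has endpoints $\overline\lambda_l=\lambda_{i_{l-1}+1}$ and $\underline\lambda_l=\lambda_{i_l}$. Starting from $c_0=\theta_0=0$, define for $l=1,\dots,p$

$$L_l=6l(c_{l-1}+1)\overline\lambda_l,\qquad c_l=\frac{4\omega^2L_l}{\underline\lambda_l},\qquad\sigma_l=\frac1{16l^4c_l^2},$$

$$a_l=\frac{\omega^2\sigma_l}{\underline\lambda_l},\qquad n_l=\Big\lceil\frac{4\log(l\kappa)}{\sigma_l}\Big\rceil,\qquad\theta_l=\frac{8\omega^2n_l}{\underline\lambda_l}.$$

These choices give

$$\sigma_l\le a_lL_l,\qquad(a_lL_l)^2=\frac{\sigma_l}{256l^4}. \tag{5}$$

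Let $\mathcal S_0$ be the empty schedule. Let $\mathcal S_l$ consist of $\mathcal S_{l-1}$ followed by $n_l$ repetitions of the block $(a_l,\mathcal S_{l-1})$. Then $\mathcal S_p$ has $\bar n-1$ entries, where $\bar n=\prod_l(n_l+1)$. Also set

$$w_*=(D+1)\lambda_{i_p+1},\qquad\bar h=(c_p+1)w_*,\qquad M=\lceil(2p+2)^2\bar h^2\rceil.$$

By Lemma 4, the numbers $c_l$, $1/\sigma_l$, $n_l$, $\theta_l\underline\lambda_l$ and $M$ are bounded by polynomials in $\chi$ and $N$. In particular,

$$M\bar n\le C\chi^{\beta'}N^\beta, \tag{6}$$

with exponents depending only on $A$. If $g=0$, then $c_l$ and $M$ are bounded in $N$ and $n_l=O(N)$, so we can take $\beta=p$.

The gaps between clusters are exponential in $N$. Hence there is $C_0$ such that $N\ge C_0\log\chi$ implies

$$4\theta_{l-1}L_l\le\sigma_l\ \ (1\le l\le p),\qquad\underline\lambda_p\ge4\chi^2,\qquad\theta_p\le\rho_p^{-N},\qquad M\le\rho_p^{N/4}\le\frac\kappa{2\bar n}. \tag{7}$$

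We assume (7) for the rest of this section.

**Algorithm 1 (schedule for a budget $\ell\ge2M\bar n$).** Let $q=\lfloor\min\{\ell/(2\bar n),\rho_p^{N/4}\}\rfloor$.

1. Run $\mathcal S_p$.
2. For $t=M,\dots,q-1$, take a step of size $1/(t+1)$ and then run $\mathcal S_p$.
3. For $i=0,\dots,q-2$, take a step of size $(q-i)/q^2$ and then run $\mathcal S_p$.
4. If the remaining budget $\ell''$ satisfies $\eta^{\ell''}\le1/2$, take $\ell''$ standard steps.

Stages 1–3 use at most $2q\bar n\le\min\{\ell,\kappa\}$ steps. The schedule depends only on $\ell$, $\chi$, $N$ and eigenvalue data. It uses no eigenvectors and does not depend on the state.

### B. The nested schedules

Fix a $\chi$-regular pair. Dividing $x$, $\nu$ and $\mathcal U$ by $\varrho$ divides all iterates by $\varrho$, so we may assume $\varrho=1$. Let $E_l$ be the orthogonal projector onto the first $i_l$ eigenvectors of $\hat H$, with $E_0=0$. Define

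$$y_*=\hat y-E_p(\hat y-\bar\nu),\qquad\mathcal C=\mathcal N\cap\mathbb B(y_*,D).$$

Since $\|y_*-\hat y\|\le\underline\lambda_p^{-1/2}\le1/(2\chi)$, the set $\mathcal C$ contains $\mathbb B(y_*,1/(2\chi))$. By (3), $\|\mu-\hat y\|\le1$. Hence $\nu,\mu\in\mathbb B(y_*,2)$ and $\|\nu-\mu\|\le2$.

We first analyze steps projected onto $\mathcal C$. The proof of Theorem 2 shows that the added ball is never active. Put

$$h_l(z)=E_lh(z),\qquad\mathcal F_l=\{z\in\mathcal C:E_l(z-\bar\nu)=0\},\qquad d_l(z)=\operatorname{dist}(z,\mathcal F_l).$$

The sets $\mathcal F_l$ decrease with $l$ and contain $y_*$. The next lemma is an instance of Robinson's error bound [15].

**Lemma 5.** For $z\in\mathcal C$, $\ \|E_l(z-\bar\nu)\|\le d_l(z)\le\omega\|E_l(z-\bar\nu)\|$.

*Proof.* The first inequality is immediate. Suppose $r=E_l(z-\bar\nu)\ne0$, and put $\delta=1/(2\chi)$ and $y'=y_*-\delta r/\|r\|\in\mathcal C$. The point $(\delta z+\|r\|y')/(\delta+\|r\|)$ lies in $\mathcal F_l$. Its distance from $z$ is at most $\|r\|(D+\delta)/\delta=\omega\|r\|$. ∎

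To make an induction over clusters possible, we treat the remaining part of the gradient as an arbitrary disturbance. A *level-$l$ run with bound $\bar w$* is a sequence

$$z^{j+1}=\Pi_{\mathcal C}\big[z^j-a^j(h_l(z^j)+w^j)\big],\qquad z^0\in\mathcal C,\quad\|w^j\|\le\bar w,$$

where the $a^j$ are the entries of $\mathcal S_l$. Its *energy* is $\mathcal E=\sum_j(a^j)^2\|h_l(z^j)+w^j\|^2$.

For $y\in\mathcal F_l$, nonexpansiveness of the projection shows that each step satisfies

$$\|z^+-y\|^2\le\|z-y\|^2-2a\|E_l(z-\bar\nu)\|_{\hat H}^2+2a\bar w\|z-y\|+a^2\|h_l(z)+w\|^2. \tag{8}$$

The right side is at most $(\|z-y\|+a\bar w)^2+a^2\|h_l(z)+w\|^2$. Induction over the steps therefore gives

$$\|z^j-y\|\le\sqrt{\|z^0-y\|^2+\mathcal E}+\bar w\sum_ia^i. \tag{9}$$

**Lemma 6.** For $0\le l\le p$, the entries of $\mathcal S_l$ sum to at most $\theta_l$. Every level-$l$ run with bound $\bar w\ge D$ satisfies

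$$\sqrt{\mathcal E}\le l\,d_l(z^0)+\theta_l\bar w,\qquad\|h_l(z^{\rm end})\|\le c_l\bar w,\qquad d_l(z^{\rm end})\le\theta_l\bar w.$$

*Proof.* The case $l=0$ is trivial. Assume the statement for $l-1$, and drop the index $l$ from $a,\sigma,L,\overline\lambda,\underline\lambda$. By (5) and (7), $\theta_{l-1}\le a/4$. The step sizes therefore sum to at most $n_la+(n_l+1)\theta_{l-1}\le2n_la\le\theta_l$.

Define

$$r_\infty=\frac{4\omega^2\bar w}{\underline\lambda},\qquad r_t=\max\big\{2l\,d_l(z^0)(1-\sigma/4)^t,\ r_\infty\big\}.$$

Note that $r_{t+1}\ge(1-\sigma/4)r_t\ge r_t/2$.

*One copy of $\mathcal S_{l-1}$.* Suppose a copy starts at $\zeta$, where $d_l(\zeta)\le r$ and $r\ge r_\infty$. We claim that it is a level-$(l-1)$ run with bound $\bar w'=3l\overline\lambda r\ge D$.

Its disturbance at a point $z$ is $w+h_l(z)-h_{l-1}(z)$. By Lemma 5, this has norm at most $\bar w+\overline\lambda d_l(z)$. Also, $\theta_{l-1}\bar w'\le\sigma r/8$ by (7).

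Suppose that all disturbances before the current iterate $z$ are bounded by $\bar w'$. Complete them with zeros to obtain a full level-$(l-1)$ run. Apply the induction hypothesis and (9) to that run, with $y$ the point of $\mathcal F_l\subseteq\mathcal F_{l-1}$ nearest to $\zeta$. This gives

$$d_l(z)\le\sqrt{d_l(\zeta)^2+(l-1)^2d_{l-1}(\zeta)^2}+\frac{\sigma r}4\le2lr. \tag{10}$$

Since $\bar w\le\overline\lambda r/4$, it follows that $\bar w+\overline\lambda d_l(z)\le\bar w'$. The claim follows by induction over the steps.

The end point $z$ and the energy $\mathcal E'$ of the copy therefore satisfy (10) and

$$\|h_l(z)\|+\bar w\le(c_{l-1}+1)\bar w'=\frac{Lr}2,\qquad d_{l-1}(z)\le\frac{\sigma r}8,\qquad\sqrt{\mathcal E'}\le(l-1)d_{l-1}(\zeta)+\frac{\sigma r}8. \tag{11}$$

*The repeated blocks.* Let $\hat z_t$ be the point reached after the initial copy and $t$ blocks. We show that

$$d_l(\hat z_t)\le r_t,\qquad\|h_l(\hat z_t)\|+\bar w\le Lr_t,\qquad d_{l-1}(\hat z_t)\le aLr_t. \tag{12}$$

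For $t=0$, use (10) and (11) with $r=r_0$. The square root in (10) is then at most $l\,d_l(z^0)\le r_0/2$.

Assume (12) at $t$, and let $\zeta$ be the result of the next step of size $a$. By (8), Lemma 5 and $2a\bar w\le\sigma r_t/2$,

$$d_l(\zeta)^2\le\big(1-\tfrac32\sigma+a^2L^2\big)r_t^2.$$

The step moves the point by at most $aLr_t$, so $d_{l-1}(\zeta)\le2aLr_t$. By (5),

$$d_l(\zeta)^2+(l-1)^2d_{l-1}(\zeta)^2\le\big(1-\tfrac32\sigma+4l^2a^2L^2\big)r_t^2\le(1-\sigma)r_t^2.$$

Now (10) with $r=r_t$ gives $d_l(\hat z_{t+1})\le(1-\sigma/4)r_t\le r_{t+1}$. The other two parts of (12) follow from (11) and $\sigma\le aL$.

*End point and energy.* Since $d_l(z^0)\le D\le\bar w$, the choice of $n_l$ gives $r_{n_l}=r_\infty$. Thus (12) yields both bounds at the end point.

By (11), the block starting at $\hat z_t$ has energy at most

$$\big(1+(2l-1)^2\big)a^2L^2r_t^2\le\frac{\sigma r_t^2}{64l^2}.$$

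Moreover, $\sum_{t<n_l}r_t^2\le16l^2d_l(z^0)^2/\sigma+n_lr_\infty^2$. The blocks together therefore have energy at most $d_l(z^0)^2/4+n_lr_\infty^2$. The initial copy satisfies $\sqrt{\mathcal E'}\le(l-\frac12)d_l(z^0)+r_\infty$. Hence

$$\sqrt{\mathcal E}\le l\,d_l(z^0)+(1+\sqrt{n_l})r_\infty\le l\,d_l(z^0)+\theta_l\bar w.\qquad∎$$

### C. Accuracy of the full schedule

Lemma 6 reduces an exponentially large gradient to one of polynomial size. The long steps in Algorithm 1 can then be analyzed like those of a subgradient method.

**Theorem 2.** There are $C_0,C_1$ with the following property. Let $\chi\ge2$, $N\ge C_0\log\chi$ and $\ell\ge\ell^\circ:=C_1\chi^{\beta'}N^\beta$, and put

$$\delta(\ell)=\frac{\ell^\circ}\ell+\rho_p^{-N/5}.$$

If $(x,\nu)$ is $\chi$-regular at scale $\varrho$, then the output $z$ of Algorithm 1, started at $\nu$, satisfies

$$F(z)-F(\mu)\le\varrho^2\delta(\ell),\qquad\mathcal G(x,z)\le\varrho^2\delta(\ell)\,\eta^{2\ell}.$$

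*Proof.* Take $\varrho=1$, and run stages 1–3 with projections onto $\mathcal C$. On $\mathcal C$ we have $\|h-h_p\|\le w_*$, so every copy of $\mathcal S_p$ is a level-$p$ run with bound $w_*$. By Lemma 6, its end point $z$ satisfies

$$\|h(z)\|\le\bar h,\qquad F(z)\le\|h(z)\|^2\le\bar h^2,\qquad d_p(z)\le\theta_pw_*. \tag{13}$$

For any $y\in\mathcal C$, a single step satisfies

$$\|z^+-y\|^2\le\|z-y\|^2-a\big(F(z)-F(y)+\|z-y\|_{\hat H}^2\big)+a^2\|h(z)\|^2. \tag{14}$$

Consider a block $(a,\mathcal S_p)$ with $q^{-2}\le a\le1$, leading from a point $z$ that satisfies (13) to a point $z'$. By (7), $\theta_p\le q^{-4}\le a^2$. After the first step, $d_p\le2a\bar h$. By Lemma 6, the block has energy at most $(1+(2p+1)^2)a^2\bar h^2$.

Sum (14) over the block. If $F(y)\le\bar h^2$, the middle terms belonging to $\mathcal S_p$ contribute at most $\theta_pF(y)\le a^2\bar h^2$. For all such $y\in\mathcal C$,

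$$\|z'-y\|^2\le\|z-y\|^2-a\big(F(z)-F(y)+\|z-y\|^2\big)+Ma^2. \tag{15}$$

*Stage 1.* Put $\Gamma=(2p+2)^2$. Since $d_p(\nu)\le2$ and $\theta_pw_*\le M/q^4\le1$, this stage has energy at most $(2p+1)^2$. By (14) with $y=\mu$, all its iterates satisfy $\|z-\mu\|^2\le4+(2p+1)^2\le\Gamma$.

*The ball is inactive.* The blocks of stages 2 and 3 have total energy at most $M(1/M+1/q)\le2$. By (14) again, every iterate satisfies $\|z-\mu\|^2\le\Gamma+2$. Hence $\|z-y_*\|\le2p+5<D$. A projection onto $\mathcal C$ that lies in the interior of the ball is also the projection onto $\mathcal N$. The iterates under analysis are thus those of Algorithm 1.

*Stage 2.* Let $e_t$ be the distance to $\mu$ before block $t$. By (3) and (15),

$$e_{t+1}^2\le\frac{t-1}{t+1}e_t^2+\frac M{(t+1)^2}.$$

Induction from $t=M$ gives $te_t^2\le M\Gamma$. In particular, $e_q^2\le M\Gamma/q$.

*Stage 3.* We use the moving comparison points of Zamani and Glineur [16]. Let $\zeta_i$ be the point before block $i$, so that $\zeta_{q-1}$ is the output of this stage. For the analysis only, append a block $i=q-1$ with step $q^{-2}$, projected onto $\mathcal C$. Define

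$$v_i=\frac1{q-i},\qquad y_{-1}=\mu,\qquad v_iy_i=v_{i-1}y_{i-1}+(v_i-v_{i-1})\zeta_i,\qquad\phi_i=F(\zeta_i)-F(\mu)\ge0.$$

By convexity, $y_i\in\mathcal C$, $F(y_i)\le\bar h^2$, and

$$v_i\big(F(y_i)-F(\mu)\big)\le\sum_{j=0}^i(v_j-v_{j-1})\phi_j.$$

Apply (15) to block $i$ with $y=y_i$, and multiply by $v_i^2$. The distances telescope, because $v_i(\zeta_i-y_i)=v_{i-1}(\zeta_i-y_{i-1})$. Summing over $0\le i<q$ gives

$$\frac1{q^2}\sum_{j=0}^{q-1}\big[v_j-(q-j)(v_j-v_{j-1})\big]\phi_j\le\frac{e_q^2}{(q+1)^2}+\frac M{q^3}.$$

The bracket equals $v_j-v_{j-1}>0$, and is $1/2$ at $j=q-1$. Therefore

$$\phi_{q-1}\le\frac{4M\Gamma}q\le8M\Gamma\Big(\frac{2\bar n}\ell+\rho_p^{-N/4}\Big). \tag{16}$$

*Stage 4.* This stage does not increase $F$. If it is run, Lemma 3 and (3) give $\mathcal G\le58\eta^{2\ell''}\phi_{q-1}$. If it is skipped, the same bound holds because $\eta^{2\ell''}>1/4$. Since $\ell-\ell''\le\kappa$ and $\kappa\ge2$, we have $\eta^{2\ell''}\le\mathrm e^8\eta^{2\ell}$.

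It remains to absorb the constants. By (6), a sufficiently large $C_1$ handles the first term of (16). Since $M$ is polynomially bounded, a sufficiently large $C_0$ handles the second. ∎

## V. Finite-Time Analysis

We first verify the regularity required by Theorem 2.

**Lemma 7.** Let $\epsilon\in(0,1]$ and $v>0$. Suppose $V_N((1+\epsilon)x)\le v$, $\nu\in\mathcal N$ and $\lambda_R\|\nu\|^2\le8v$. Then $(x,\nu)$ is $\chi$-regular at scale $\varrho=4\sqrt{v/\lambda_R}$ for every $\chi\ge\max\{2,2\varrho/(\epsilon\bar u)\}$.

*Proof.* Take $\hat y=\mu_N^\star((1+\epsilon)x)/(1+\epsilon)$. By convexity, $\mathbb B(\hat y,\epsilon\bar u/2)\subseteq\mathcal N$. By homogeneity, $J_N(x,\hat y)\le v$. Thus $F(\hat y)$ and $\|\hat y\|^2$ are at most $v/\lambda_R$, and $\|\nu-\hat y\|\le\varrho$. ∎

### A. Incurred Suboptimality

**Theorem 3 (main result).** Let Assumption 1 hold, let $\rho(A)>1$, and fix $b>0$. There are $\chi$, $C$ and $N_0$, depending on $b$, such that the following holds. Let

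$$N\ge N_0,\qquad T\ge N_b,\qquad x_0\in X_b,\qquad\ell_k\ge CN^\beta\ \text{ for all }k,$$

and let $\mathbf a_k$ be given by Algorithm 1 with budget $\ell_k$. Then (2) satisfies $V(x_k)\le\varepsilon^kV(x_0)$, with $\varepsilon=1-\gamma_b/2$, and

$$0\le\mathcal R\le C\,V(x_0)\sum_{k=0}^{T-1}\varepsilon^k\Big(\frac{N^\beta}{\ell_k}+\rho_p^{-N/5}\Big)\eta^{2\ell_k}.$$

The exponent $\beta$ depends only on $A$. If no eigenvalue of $A$ lies on the unit circle and those outside it are semisimple, then $\beta$ is the number $p$ of distinct moduli greater than one.

*Proof.* By Lemma 1, $(1+\epsilon)X_b\subseteq X_{b'}$ for some $\epsilon\in(0,1]$ and some $b'$. Let $x,\nu,v$ be as in Definition 1. The case $v=0$ is trivial, so assume $v>0$. Then

$$V_N((1+\epsilon)x)\le\frac{4\|x\|_Q^2}{\gamma_{b'}}\le\frac{4v}{\gamma_{b'}}.$$

By Lemma 7, the pair is $\chi$-regular at a scale with $\varrho^2=64v/(\gamma_{b'}\lambda_R)$. Since $v\le b$, one value of $\chi$ works for all such pairs and all $N$.

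By Theorem 2, $\mathbf a_k$ has accuracy $64\,\delta(\ell_k)\eta^{2\ell_k}/(\gamma_{b'}\lambda_R)$ on $X_b$. This is at most $\bar\delta$ once $C$ and $N_0\ge N_b$ are large enough. Theorem 1 completes the proof. ∎

**Corollary 1.** Fix any plant satisfying Assumption 1 and any $b>0$. For all $N,T\ge N_b$ and $\tau\in(0,1)$, a number of PGM steps per sample that is polynomial in $N$ and $1/\tau$, with offline step sizes, gives $\mathcal R\le\tau V(x_0)$ on $X_b$.

*Proof.* If $\rho(A)>1$ and $N\ge C'\log(2/\tau)$ with $C'$ large enough, Theorem 3 applies with $O(N^\beta/\tau)$ steps. Otherwise Lemma 4 bounds $\kappa$ by a polynomial in $N$ and $1/\tau$. Then $O(\kappa\log(2/\tau))$ standard steps suffice, by Lemma 3 and Theorem 1. ∎

**Remark 1.** The region considered in [3] grows with $N$, while Theorem 3 fixes $X_b$. Every state in $\mathcal D$ is covered, but we do not claim a polynomial budget uniformly up to the boundary of $\mathcal D$.

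### B. Necessity of Long Steps

The next result shows that a sharper analysis of the standard step could not give Corollary 1.

**Theorem 4.** Suppose $Kx_0\ne0$ for some $x_0\in\Omega$ in the stable subspace of $A$. There is $c_*>0$ such that the following holds for all $N,T\ge1$. If $\mathbf a_0$ consists of at most $c_*\kappa$ short steps, then

$$\mathcal R\ge\tfrac14\|Kx_0\|_\Lambda^2,$$

whatever the later schedules are.

*Proof.* Without projections, the iterates from $0$ are $(I-\psi(\hat H))\bar\nu$, where $\psi(\lambda)=\prod_j(1-a^j\lambda)$ runs over the steps taken so far. On the spectrum each factor lies in $[-1,1]$, so $0\le1-\psi(\lambda)\le\min\{2,\lambda\sum_ja^j\}$. The squared norm of each iterate is therefore at most

$$2\|\bar\nu\|_{\hat H}^2\sum_ja^j\le\frac{4c_*J_N(x_0,0)}{\lambda_R}.$$

Because $x_0$ lies in the stable subspace, $J_N(x_0,0)$ is bounded in $N$. For small $c_*$, the projections are thus inactive and $\|u_0\|_\Lambda\le\frac12\|Kx_0\|_\Lambda$. Exact MPC has cost $\|x_0\|_P^2$, so (1) gives $\mathcal R\ge\|u_0+Kx_0\|_\Lambda^2\ge\frac14\|Kx_0\|_\Lambda^2$. ∎

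## VI. Diminishing Horizons

The Dim-SuMPC algorithm of [3] shortens the horizon during operation. We consider the variant with horizon $T-k$ at time $k$, in which the warm start is the previous plan with its applied input deleted. For this variant the initial state may grow with the horizon.

**Theorem 5.** Let $\rho(A)>1$, $b>0$, $\epsilon\in(0,1]$ and $V_T((1+\epsilon)x_0)\le b$. Put

$$\chi=\max\Big\{2,\ \frac{8\sqrt{b/\lambda_R}}{\epsilon\bar u}\Big\},$$

and suppose $T\ge C_0\log\chi$ and $\ell_0\ge C_1\chi^{\beta'}T^\beta$. Use Algorithm 1 from zero at time $0$, and any number of short steps for the current problem at each later time. Then

$$\mathcal R\le J_T(x_0,\boldsymbol u)-V_T(x_0)\le\frac{16\lambda^-(\Lambda)}{\lambda_R}\,b\,\Big(\frac{C_1\chi^{\beta'}T^\beta}{\ell_0}+\rho_p^{-T/5}\Big).$$

*Proof.* Every admissible benchmark costs at least $V_T(x_0)$, which gives the first inequality. Consider the cost already paid plus the cost of the current plan. Applying and deleting the first input leaves this sum unchanged, and short steps do not increase it. Hence $J_T(x_0,\boldsymbol u)\le J_T(x_0,z_0)$. Now apply Lemma 7, the first bound of Theorem 2, and (1). ∎

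## VII. Examples

*Inverted pendulum.* The sampled pendulum of [3] has eigenvalues $\exp(\pm0.1\sqrt{14.715})$, approximately $1.47$ and $0.68$. Thus $p=\beta=1$, and $\kappa$ grows like $\rho_1^{2N}$ with $\rho_1^2\approx2.15$. The guarantees of [3] and [4] need at least this order of iterations. On a fixed $X_b$ and for large $N$, Theorem 3 reaches relative incurred suboptimality $\tau$ with $O(N/\tau)$ iterations per sample.

*A long transient.* Take $A=\operatorname{diag}(1,2)$, $B=[1\ \ 1]^\top$, $\mathcal U=[-1,1]$ and $x_0=(T/8,0)$, with $T\ge2$. Every admissible trajectory needs at least $T/8-O(1)$ steps to reach $\Omega$. Any horizon covering the transient therefore has a condition number exponential in $T$.

With $s=T/(4(T-1))$, the admissible inputs $s,-s,\dots,-s,-2s$ steer $2x_0$ to the origin in $T$ steps at cost $O(T^3)$. For large $T$, Theorem 5 applies with $\epsilon=1$ and $\chi=O(T^{3/2})$. A total budget polynomial in $T$ then brings the cost within $1/T$ of the constrained optimum.

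## VIII. Conclusions

On compact subsets of the null-controllable region, offline step-size schedules reduce the iteration budget of projected gradient TD-MPC for unstable plants from exponential to polynomial in the horizon. This holds for all closed convex input sets with the origin in their interior. For the plants covered by Theorem 4, steps outside the classical range are necessary.

The constants in the construction are large, so the gain is asymptotic in $N$ and no numerical speedup at moderate horizons is claimed. The analysis also assumes exact arithmetic, which matters because long steps amplify rounding errors. It remains open whether the dependence on the tolerance can be made logarithmic while the dependence on $N$ stays polynomial.

## Appendix

### Proof of Lemma 4

Choose coordinates in which $A=\operatorname{diag}(A_u,A_r)$, where $A_u$ carries the eigenvalues of modulus greater than one. Let $B_u$ be the corresponding block of $B$. Consider the trajectory $(\xi_i^u,\xi_i^r)$ generated by $\nu$ from the origin.

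By Young's convolution inequality, the $\ell_2$ norm of $\xi^r$ is at most $C\|\nu\|\sum_{i<N}\|A_r^i\|$. This sum grows at most polynomially, and is bounded if no eigenvalue lies on the unit circle. Since $\rho(A_u^{-1})<1$, solving for $\xi^u$ backwards from time $N$ bounds its $\ell_2$ norm by $C(\|\xi_N^u\|+\|\nu\|)$. Together with $P\succ0$, this gives

$$C^{-1}\|\xi_N^u\|^2\le\|\nu\|_H^2\le C\big(\|\xi_N^u\|^2+N^g\|\nu\|^2\big). \tag{17}$$

Now $\xi_N^u=A_u^NZ_N\nu$, where $Z_N=[A_u^{-1}B_u\ \cdots\ A_u^{-N}B_u]$. Stabilizability makes $(A_u,B_u)$ controllable. For $N\ge n$, the matrix $Z_NZ_N^\top$ therefore lies between two fixed positive definite matrices. Hence the $i_p$ nonzero singular values of $A_u^NZ_N$ are within constant factors of those of the $N$th power of the Jordan form of $A_u$.

A Jordan block of size $j$ and modulus $\rho_l$ contributes singular values between $C^{-1}N^{1-j}\rho_l^N$ and $CN^{j-1}\rho_l^N$. Apply the Courant–Fischer theorem to (17), enlarging $g$ if some $j>1$. Since $\lambda^-(H)$ lies between two positive constants, the lemma follows. ∎

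## References

[1] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Automatic Control*, 2022. arXiv:2009.12294.

[2] J. Leung, D. Liao-McPherson and I. Kolmanovsky, "A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control," *American Control Conference*, 2021.

[3] A. Karapetyan, E. C. Balta, A. Iannelli and J. Lygeros, "On the finite-time behavior of suboptimal linear model predictive control," *IEEE Conference on Decision and Control*, 2023. arXiv:2305.10085.

[4] A. Karapetyan, E. C. Balta, A. Iannelli and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[5] S. Richter, C. N. Jones and M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Trans. Automatic Control*, vol. 57, 2012.

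[6] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," *Conference on Learning Theory*, 2025.

[7] I. McInerney, E. C. Kerrigan and G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572.

[8] S. van Leeuwen and I. Kolmanovsky, "Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost," arXiv:2512.03410.

[9] O. J. Rojas, G. C. Goodwin, M. M. Serón and A. Feuer, "An SVD based strategy for receding horizon control of input constrained linear systems," *Int. J. Robust and Nonlinear Control*, vol. 14, 2004.

[10] S. Oymak, "Provable super-convergence with a large cyclical learning rate," *IEEE Signal Processing Letters*, vol. 28, 2021.

[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," *Conference on Learning Theory*, 2022.

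[12] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[13] D. Limon, T. Alamo, F. Salas and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[14] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Mathematics*, vol. 30, 1980.

[15] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[16] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.
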